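\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Deterministic Truthful Auctions with Online Supply:\\ a Short Proof of Impossibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two unit-demand bidders compete for two items, and the first item must be assigned before the seller learns whether the second will arrive. Devanur, Sivan and Syrgkanis proved that every deterministic, truthful and individually rational mechanism for this problem has an unbounded approximation factor for social welfare. We give a proof that consists of five applications of weak monotonicity and a descent on one integer. It needs no characterization of truthful mechanisms. It also does not use individual rationality, and it uses truthfulness only when both items arrive.
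\end{abstract}

\section{Introduction}

This note is about the smallest auction in which items of different kinds arrive online.
\begin{quote}
Two unit-demand bidders each report a value for item 1 and a value for item 2. Item 1 arrives, and the seller must irrevocably decide who gets it. Only then does the seller learn whether item 2 arrives. Payments are set at the end. The seller wants a deterministic mechanism that is truthful in dominant strategies and obtains a fixed fraction of the optimal welfare, whatever the supply turns out to be.
\end{quote}
Devanur, Sivan and Syrgkanis~\cite{DSS} introduced this problem and showed that no individually rational mechanism solves it, however small the fraction.

\subsection{Our Contribution}

The proof in~\cite{DSS}, the only earlier one we know of, goes through eleven lemmas. It derives two threshold prices for each bidder, divides her type space into four regions, and describes her allocation and payment in each. It then studies how the thresholds move with the opponent's bid. We prove the same theorem, under weaker hypotheses, without any of this structure.

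\paragraph{Technical takeaways}
We start from bids at which a particular bidder wins item 2, and change one bidder's bid at a time. Each change is chosen so that weak monotonicity keeps item 2 with the same bidder. After five changes the bids have their original form, except that the winner's bid for item 2 is lower by one. Repeating this, she wins item 2 with a bid far below her opponent's, contrary to the welfare guarantee. Payments appear only in the two-line proof of weak monotonicity.

\subsection{Related Work}

\paragraph{Closely related work}
Our proof borrows from two sources.
\begin{enumerate}
\item From Devanur et al.~\cite{DSS} we take, besides the model and the theorem, the choice of where to look. They work with bids for item 1 that are tiny next to one bid for item 2, so that both items must be allocated (Lemmas 5 and 11 of the arXiv version). In that region they vary one bidder's bid for item 1 and follow the effect on the other bidder (Lemmas 12 and 13). What is new here is the five-step chain and the descent, which replace their characterization and their analysis of the thresholds.
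\item Weak monotonicity is a standard consequence of truthfulness; see Bikhchandani et al.~\cite{BCLMNS}. Changing one player's bid so that truthfulness preserves part of the allocation, with a little slack to avoid ties, goes back to the scheduling lower bound of Nisan and Ronen~\cite{NR}. Mu'alem and Schapira~\cite{MS} used weak monotonicity to shorten the proof of that bound.
\end{enumerate}

\paragraph{Other related work}
Babaioff, Blumrosen and Roth~\cite{BBR} studied an online supply of identical items, with payments fixed on arrival. Feldman et al.~\cite{FFLMR} studied online items when each bidder has a single value and a set of acceptable items. Both papers prove lower bounds for deterministic truthful mechanisms. In both models the best factor is finite for a fixed number of bidders, so those bounds do not give the present theorem.

\section{Model and Main Result}

We use the model of~\cite{DSS}. Bidders $V$ and $W$ submit bids $v=(v_1,v_2)$ and $w=(w_1,w_2)$ in $[0,\infty)^2$. A bidder of type $u=(u_1,u_2)$ values a set $S\subseteq\{1,2\}$ at $u(S)=\max_{j\in S}u_j$, with $u(\emptyset)=0$. Her utility is this value minus her payment.

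There are two \emph{scenarios}: either item 1 arrives alone, or both items arrive. A deterministic mechanism maps the bids and the scenario to an allocation and payments. A bidder may receive both items, and an item may be left unallocated. The online constraint is that \emph{the allocation of item 1 is the same in the two scenarios}.

The mechanism is \emph{dominant strategy incentive compatible} (DSIC) in a scenario if, in that scenario, bidding her true type maximizes each bidder's utility against every bid of the opponent. It is DSIC if this holds in both scenarios. It is \emph{individually rational} (IR) if a truthful bidder never has negative utility.

The \emph{welfare} of an allocation is the sum of the bidders' values for their sets. For $H\ge 1$, the mechanism is \emph{$H$-approximate} if, for all bids and in each scenario, its welfare is at least $1/H$ times the largest welfare attainable with the items that arrive.

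\begin{theorem}[Main Theorem]\label{thm:main}
Let $H\ge 1$. A deterministic $H$-approximate mechanism cannot be DSIC in the scenario where both items arrive. In particular, every deterministic DSIC+IR mechanism has an unbounded approximation factor.
\end{theorem}

The second assertion is the main theorem of~\cite{DSS}.

\subsection{Intuition and Proof Map}

Suppose that both bidders value item 2 above item 1, and that $w_2$ is so large that item 2 must be allocated. Suppose also that $V$ currently wins item 2. Weak monotonicity lets her keep it under three kinds of change.
\begin{itemize}
\item If $W$ currently wins nothing, $w_1$ may change, provided that $w_2$ goes down, however slightly.
\item If $V$ \emph{loses} item 1 after the change, $v_1$ may change, provided that $v_2$ goes up.
\item If $V$ \emph{wins} item 1 after the change, $v_1$ may change, provided that $v_2-v_1$ goes up.
\end{itemize}
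We control who wins item 1: since item 2 might never come, item 1 must go to a bidder who outbids the other on it by a factor of more than $H$.

So we raise $v_1$ from $1$ to $5$ under the second rule, which hardly affects $v_2$. We then bring $v_1$ back to $1$ under the third rule, which pulls $v_2$ down by $4$. Bidder $V$ moves three times in all, and each move spends one unit of $v_2$ on making an inequality strict. The net change in $v_2$ is $-1$.

Sections~\ref{sec:dsic} and~\ref{sec:approx} record what we need from truthfulness and from approximation. Section~\ref{sec:chain} carries out the moves.

\section{Proof of Main Result}

Suppose, for a contradiction, that some deterministic mechanism is $H$-approximate and is DSIC when both items arrive. Unless we say otherwise, allocations and payments refer to that scenario.

\subsection{DSIC Mechanisms}\label{sec:dsic}

\begin{lemma}[Weak monotonicity]\label{lem:wmon}
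Fix the opponent's bid. If a bidder receives the set $S$ when she bids $u$ and the set $T$ when she bids $u'$, then
\[
u(T)-u(S)\;\le\;u'(T)-u'(S).
\]
\end{lemma}
\begin{proof}
Let $p$ and $p'$ be her payments at $u$ and $u'$. Neither type gains by imitating the other, so $u(T)-u(S)\le p'-p\le u'(T)-u'(S)$.
\end{proof}

\subsection{Consequences of a Finite Approximation}\label{sec:approx}

\begin{lemma}\label{lem:approx}
The following hold for all bids $v,w$.
\begin{enumerate}
\item[(a)] If $v_1>Hw_1$, then $V$ gets item 1. If $w_1>Hv_1$, then $W$ gets item 1.
\item[(b)] The welfare is at least $\max\{v_2,w_2\}/H$. Hence item 2 is allocated if $w_2>H\max\{v_1,w_1\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is forced by the welfare guarantee when item 1 arrives alone, and item 1 is allocated identically in the two scenarios. For (b), the optimal welfare is at least $\max\{v_2,w_2\}$, while an allocation that omits item 2 has welfare at most $\max\{v_1,w_1\}$.
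\end{proof}

\subsection{Moving the Bids of Both Players}\label{sec:chain}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $B=6H$ and $C=7H^2$, so that $B>5H$ and $C>HB$. Call a positive integer $y$ \emph{winning} if, for some real $z>HC$, bidder $V$ gets item 2 at the bids $v=(1,y)$, $w=(0,z)$.

A winning integer exists. Take any $z>HC$ and any integer $y>H(1+z)$. If $V$ did not get item 2, the welfare would be at most $1+z<y/H$, contrary to Lemma~\ref{lem:approx}(b).

Let $y$ be the least winning integer, with witness $z$. At these bids $V$ also gets item 1, by Lemma~\ref{lem:approx}(a), so the welfare is $y$. Lemma~\ref{lem:approx}(b) then gives $y\ge z/H>C\ge 7$.

Choose reals $z',z''$ with $z>z'>z''>HC$, and consider the six pairs of bids below. From each row to the next only one bidder, the \emph{mover}, changes her bid, from $u$ to $u'$.
\[
\renewcommand{\arraystretch}{1.25}
\setlength{\arraycolsep}{4pt}
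\begin{array}{c|ccc|ccccc}
\text{row} & v & w & \text{item 1} & \text{mover} & S & T & u(T)-u(S) & u'(T)-u'(S)\\ \hline
0 & (1,\,y)       & (0,\,z)   & V &   &           &           &     &      \\
1 & (1,\,y)       & (B,\,z')  & W & W & \emptyset & \{1,2\}   & z   & z'   \\
2 & (5,\,y+1)     & (B,\,z')  & W & V & \{2\}     & \emptyset & -y  & -y-1 \\
3 & (C,\,C+y-3)   & (B,\,z')  & V & V & \{2\}     & \{1\}     & 4-y & 3-y  \\
4 & (C,\,C+y-3)   & (0,\,z'') & V & W & \emptyset & \{2\}     & z'  & z''  \\
5 & (1,\,y-1)     & (0,\,z'') & V & V & \{1,2\}   & \{1\}     & 3-y & 2-y
\end{array}
\]
In every row, item 1 goes to the bidder shown, by Lemma~\ref{lem:approx}(a). Item 2 is allocated by Lemma~\ref{lem:approx}(b), because $v_1,w_1\le C$ and $w_2>HC$. Every bid in the table has its second coordinate larger than its first, so it values $\{1,2\}$ at its second coordinate.

Bidder $V$ gets item 2 in row 0, and we claim that she gets it in every row. If not, let $k$ be the first row in which $W$ gets it. The allocations in rows $k-1$ and $k$ are then completely determined: the mover's set changes from $S$ to $T$, as listed in row $k$. But the last two columns show that $u(T)-u(S)>u'(T)-u'(S)$, contrary to Lemma~\ref{lem:wmon}.

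So $V$ gets item 2 in row 5. This makes $y-1$ winning, which contradicts the choice of $y$.
\end{proof}

\begin{remark}[Integer bids]\label{rem:int}
With one more row, the theorem holds for integer $H$ even if types and bids are restricted to $\{0,1,\dots,23H^4\}^2$. Take $C=10H^2$, so that $C>H(B+3)$. Fix $z=HC+2$ in the definition of winning, and set $z'=z-1$ and $z''=z$. After row 2, insert a row in which $W$ moves to $(B+3,z+1)$, and keep this bid in row 3. In the new row $W$ still gets item 1, the sets are $S=\{1\}$ and $T=\{1,2\}$, and the last two entries are $z-B-1>z-B-2$. The last two entries of row 4 become $z+1>z$. The rest of the proof is unchanged. Since $y\le H(1+z)+1$, every bid lies in the stated range.
\end{remark}

\section{Conclusion and Open Questions}

The uncertainty about supply enters the proof in one place only: it sends item 1 to a bidder who greatly outbids the other on it. That requirement is already incompatible with weak monotonicity and a finite welfare guarantee in the two-item auction. We do not recover the description of allocations and payments in~\cite{DSS}, which the impossibility turns out not to need.

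\paragraph{Bounded bids}
By Remark~\ref{rem:int}, deterministic DSIC mechanisms for values in $\{0,\dots,M\}$ have approximation factor $\Omega(M^{1/4})$. We have not tried to optimize the exponent. What is the correct one?

\paragraph{Randomized mechanisms}
Devanur et al.~\cite{DSS} conjectured that with $n$ bidders and $m$ items, no randomized truthful mechanism beats the factor $\min\{m,n\}$. Our argument needs each item to have a definite owner in every row, and it does not address this conjecture.

\end{document}
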